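\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pf}{pf}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Growth of the number of connected components of the solution sets of monotone affine vector variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Growth of the number of connected components}
\institute{}
\maketitle

\begin{abstract}
We estimate the maximal number of connected components of the Pareto and weak Pareto solution sets of monotone affine vector variational inequalities with $m$ criteria, $n$ variables and $p$ linear constraints. For $m=2$ and $p=0$ this number is exactly $2\lfloor n/2\rfloor+1$. For all $m\ge2$, $n\ge3$ and $p\ge0$, its logarithm equals $\log\binom{m+n-2}{n-1}+n\log(1+p/n)$ up to absolute constant factors. When the other two parameters are fixed, the number grows like $n^{m-1}$ in $n$, and at a rate between $m^{n-1}$ and $m^n$ in $m$. These results improve the upper and lower estimates of [V.T. Hieu, arXiv:1803.00198] and answer the questions posed there.
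\end{abstract}

\section{Introduction}

Vector variational inequalities go back to Giannessi \cite{G80}. Monotone affine vector variational inequalities (monotone AVVIs) express the optimality conditions of linear fractional and of convex quadratic vector optimization problems \cite{Yen2012}. Their solution sets may be disconnected, and Yen and Yao \cite[Question~2]{YY2011} asked how many connected components there can be.

Let $\chi(m,n,p)$ and $\chi^w(m,n,p)$ be the maximal numbers of components of the Pareto and the weak Pareto solution set, respectively, for $m$ criteria, $n$ variables and $p$ constraints. The solution sets are semi-algebraic \cite{HYY}, and both maxima are at most $2\cdot3^{2m+2n+3p+1}$ (see \cite{Hieu19} and \cite[Remark~2.2]{Hieu18}). In the other direction, Hieu \cite[Theorem~4.1]{Hieu18} proved that
\begin{equation}\label{old}
\min\{\chi(m,n,p),\chi^w(m,n,p)\}\ge\lfloor n/2\rfloor+p+1
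\end{equation}
for $m,n\ge2$ and $p\le\lfloor n/2\rfloor$. For unconstrained, nondegenerate, skew-symmetric bicriteria problems with $n$ even, he placed the maximum between $n/2+1$ and $n+1$. He also asked whether $\chi$ and $\chi^w$ stay bounded when only $m$, or only $p$, increases. The later papers \cite{Hieu18b,HKKS,Hieu26} concern unboundedness of components and conditions for connectedness. We know of no published improvement of the estimates above.

In this paper we first settle the unconstrained bicriteria case. The maximum is $2\lfloor n/2\rfloor+1$ for monotone problems and $\lfloor n/2\rfloor+1$ for skew-symmetric ones. This already implies \eqref{old}. We then show that, for $m\ge2$, $n\ge3$ and $k=\min\{m,n\}$,
$$
9^{-k}\binom{m+n-2}{n-1}\le\chi(m,n,p)\le\chi^w(m,n,p)\le20^k\,3^p\binom{m+n-1}{n},
$$
and we determine the order of $\log\chi$ and $\log\chi^w$ uniformly in all three parameters (Theorem~\ref{main}). The main construction is an unconstrained skew-symmetric problem with at least $\lfloor(m-1)/(n-1)\rfloor^{n-1}$ components. Both questions of \cite{Hieu18} turn out to have a positive answer for $n\le2$ and a negative one for $n\ge3$. We do not find the exact growth exponent in $m$, which lies between $n-1$ and $n$.

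Section~2 fixes the notation and prepares three lemmas. Section~3 treats bicriteria problems. Section~4 contains the estimates for an arbitrary number of criteria.

\section{Preliminaries}

Let $K=\{x\in\R^n:Ax\ge b\}$ be nonempty, where $A$ has rows $a_1,\dots,a_p$, and let $F_i(x)=M_ix+q_i$ for $i=1,\dots,m$. These data define an \textit{affine vector variational inequality}. A point $x\in K$ belongs to the \textit{Pareto solution set} $\Sol$ if there is no $y\in K$ such that the numbers $\langle F_i(x),y-x\rangle$ are all nonpositive and not all zero. It belongs to the \textit{weak Pareto solution set} $\Sol^w$ if there is no $y\in K$ making them all negative.

The problem is \textit{monotone} if $\langle F_i(y)-F_i(x),y-x\rangle\ge0$ for all $x,y\in K$ and all $i$. When $K$ has interior points, this means that each $M_i$ is positive semidefinite, though not necessarily symmetric. The problem is \textit{skew-symmetric} if $M_i^T=-M_i$ for all $i$, in which case it is monotone. It is \textit{unconstrained} if $K=\R^n$. We write $\chi(S)$ for the number of connected components of a set $S$. This number is finite when $S$ is semi-algebraic \cite[Theorem~2.4.5]{BCR}.

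Let $\Delta_m=\{\xi\in\R^m_+:\sum_i\xi_i=1\}$, with relative interior $\ri\Delta_m$. Put $F_\xi(x)=\sum_i\xi_iF_i(x)=M_\xi x+q_\xi$. We often specify a problem by giving $F_\xi$ as an affine function of $\xi\in\Delta_m$. The \textit{basic multifunction} is
$$
\Phi(\xi)=\{x\in K:\langle F_\xi(x),y-x\rangle\ge0\ \ \forall y\in K\},
$$
and $\dom\Phi=\{\xi\in\Delta_m:\Phi(\xi)\ne\emptyset\}$. The graph of $\Phi$ is closed. For monotone problems its values are convex \cite{FaPa03}. An interior point $x$ of $K$ lies in $\Phi(\xi)$ exactly when $F_\xi(x)=0$.

\begin{theorem}\label{known}
The following assertions hold for every AVVI.
\begin{itemize}
\item[{\rm(a)}] {\rm(see \cite{LKLY98,LY01})} $\Sol=\Phi(\ri\Delta_m)$ and $\Sol^w=\Phi(\Delta_m)$. In particular, $\Sol^w$ is closed.
\item[{\rm(b)}] {\rm(see \cite[Theorem~5.3]{LTY2005})} $x\in\Phi(\xi)$ if and only if some $\lambda\in\R^p$ satisfies
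\begin{equation}\label{kkt}
F_\xi(x)=A^T\lambda,\quad\lambda\ge0,\quad Ax\ge b,\quad\lambda^T(Ax-b)=0.
\end{equation}
\item[{\rm(c)}] {\rm(see \cite{YY2011} or \cite[Theorem~4.1]{Hieu18b})} If the problem is monotone and $\Sol^w$ is disconnected, then all components of $\Sol^w$ are unbounded.
\end{itemize}
\end{theorem}

The first lemma gives lower bounds from $\dom\Phi$ alone. The second reduces upper bounds to the weak Pareto solution set.

\begin{lemma}\label{domain}
If $N$ different components of $\dom\Phi$ meet $\ri\Delta_m$, then $\chi(\Sol)\ge N$ and $\chi(\Sol^w)\ge N$.
\end{lemma}

\begin{proof}
Let $C$ be a component of $\Sol^w$. We show that the closed set $\Gamma=\{(\xi,x):x\in\Phi(\xi)\cap C\}$ is connected. Suppose it is the disjoint union of two nonempty closed sets. Its fibre over each $x\in C$ is convex, so it lies in one of them. The projections of the two sets to $C$ are therefore disjoint. They cover $C$, and they are closed because $\Delta_m$ is compact. This is a contradiction.

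Hence all $\xi$ with $\Phi(\xi)\cap C\ne\emptyset$ lie in one component of $\dom\Phi$. Take $\xi^1,\dots,\xi^N\in\ri\Delta_m$ in different components of $\dom\Phi$, and take $x^j\in\Phi(\xi^j)$. The points $x^j$ belong to $\Sol$. They lie in different components of $\Sol^w$, and hence in different components of $\Sol$. \qed
\end{proof}

\begin{lemma}\label{shrink}
If $\chi(\Sol)\ge N$, then the $F_i$ can be replaced by $m$ convex combinations of them so that the new problem has $\chi(\Sol^w)\ge N$.
\end{lemma}

\begin{proof}
Choose $x^j\in\Phi(\xi^j)$, with $\xi^j\in\ri\Delta_m$, in $N$ different components of $\Sol$. Let $\varepsilon>0$ be smaller than all coordinates of all $\xi^j$. The operators $(1-m\varepsilon)F_i+\varepsilon\sum_lF_l$ have the weak Pareto solution set $\Phi(\{\xi\in\Delta_m:\xi_i\ge\varepsilon\ \forall i\})$. This set contains all the $x^j$ and is contained in the original set $\Sol$. \qed
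\end{proof}

The third lemma adapts the critical point method of Milnor \cite{Mil64} to two groups of variables. General multi-degree bounds of this kind are given by Basu and Rizzie \cite{BR}. We use the two-homogeneous B\'ezout theorem \cite{MS87}: if $l+n$ polynomials on $\mathbb C^l\times\mathbb C^n$ have bidegrees at most $(d_i,d_i')$, then the number of their isolated common zeros is at most the coefficient of $\sigma^l\tau^n$ in $\prod_i(d_i\sigma+d_i'\tau)$.

\begin{lemma}\label{bezout}
If $Z\subset\R^l\times\R^n$ is the zero set of finitely many polynomials of bidegree at most $(1,1)$, then $\chi(Z)\le4^l\binom{n+l}{n}$.
\end{lemma}

\begin{proof}
Let $f$ be the sum of the squares of these polynomials. Pick a point $z^j$ in each component $Z_j$ of $Z$, and a closed ball $U$, centred at $0$, that contains all $z^j$ in its interior. For small $\rho>0$ the compact sets $U_j=\{z\in U:\dist(z,Z_j\cap U)\le\rho\}$ are disjoint. On the part of $U_j$ where this distance equals $\rho$, the function $f$ is bounded below by a positive number. All other boundary points of $U_j$ lie on $\partial U$. So, for small $\varepsilon>0$, the minimum of $f+\varepsilon\|z\|^2$ on $\partial U_j$ exceeds its value at $z^j$.

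The same holds for $g=f+\varepsilon\|z\|^2-\langle c,z\rangle$ when $c$ is small. By Sard's theorem we can choose such a $c$ so that all real critical points of $g$ are nondegenerate. Then $g$ has a local minimum inside each $U_j$, and this minimum is an isolated complex zero of $\nabla g$. The system $\nabla g=0$ has $l$ equations of bidegree at most $(1,2)$ and $n$ equations of bidegree at most $(2,1)$. Hence $\chi(Z)\le\sum_j4^j\binom lj\binom nj\le4^l\binom{n+l}{n}$. \qed
\end{proof}

For integers $s\ge0$ and $d\ge1$, put
$$
T(s,d)=\sum_{j=0}^d2^j\binom sj.
$$
This is the total number of faces, of all dimensions, of an arrangement of $s$ hyperplanes in general position in $\R^d$ \cite{Buck}. We will need the estimates
\begin{equation}\label{T1}
3^{\min\{s,d\}}\le T(s,d)\le\min\{3^s,(1+2es/d)^d\},
\end{equation}
\begin{equation}\label{T2}
T(s,d)\ge(1+2s/d)^d\quad\text{if }d\le s.
\end{equation}
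They follow from the binomial theorem. Indeed, for $j\le d$ one has $\binom sj\le\binom dj(es/d)^j$, and also $\binom sj\ge\binom dj(s/d)^j$ when $d\le s$.

\section{Bicriteria monotone affine vector variational inequalities}

For $m=2$ we identify $\xi=(t,1-t)$ with $t\in[0,1]$ and write $F_\xi(x)=M(t)x+q(t)$.

\subsection{Unconstrained problems}

As in \cite[Theorem~3.1]{Hieu18}, we cut $[0,1]$ at the roots of a determinant. The additional observation is that the solutions at a root can form a component of their own only if the inverse matrix has a multiple pole there.

\begin{theorem}\label{two}
For an unconstrained monotone AVVI with $m=2$ and any $n\ge1$,
$$
\max\{\chi(\Sol),\chi(\Sol^w)\}\le2\lfloor n/2\rfloor+1.
$$
If the problem is skew-symmetric, the bound improves to $\lfloor n/2\rfloor+1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{shrink} it suffices to treat $\Sol^w$.

A positive semidefinite matrix $M$ has a nonsingular principal submatrix of order $\rank M$. Indeed, $Mv=0$ gives $\langle(M+M^T)v,v\rangle=0$, hence $(M+M^T)v=0$ and $M^Tv=0$. So the rows and the columns of $M$ satisfy the same linear relations. The index set of a column basis is then also that of a row basis, and the corresponding principal submatrix is nonsingular.

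Let $r$ be the maximum of $\rank M(t)$ on $[0,1]$.

\smallskip\noindent\textsc{Case 1:} \textit{$\rank[M(t)\ q(t)]\le r$ for all $t\in[0,1]$.} If $r=0$, then $\Sol^w=\R^n$. Otherwise choose an index set $\alpha$ of size $r$ such that the principal submatrix $G(t)=M(t)_{\alpha\alpha}$ has determinant $\delta(t)\not\equiv0$. When $\delta(t)\ne0$, the equations indexed by $\alpha$ imply the whole system $M(t)x+q(t)=0$. Thus, for any $x^0\in\R^n$, the formulas
\begin{equation}\label{selection}
x(t)_\alpha=x^0_\alpha-G(t)^{-1}\big(M(t)x^0+q(t)\big)_\alpha,\qquad x(t)_j=x^0_j\quad(j\notin\alpha)
\end{equation}
define a continuous selection of $\Phi$ on $\mathcal D=\{t\in[0,1]:\delta(t)\ne0\}$. Since $\Phi$ has convex values, it maps each interval of $\mathcal D$ to a connected set.

Call a root $t_0\in[0,1]$ of $\delta$ \textit{detached} if $\Phi(t_0)$ is nonempty and misses the closure of $\Phi(\mathcal D)$. Then
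\begin{equation}\label{count}
\chi(\Sol^w)\le1+\#\{\text{roots of $\delta$ in }(0,1)\}+\#\{\text{detached roots}\}.
\end{equation}
At a detached root $t_0$, the matrix $G^{-1}$ has a pole of order at least two. To see this, take $x^0\in\Phi(t_0)$ in \eqref{selection}. As $M(t)x^0+q(t)$ vanishes at $t_0$, a pole of lower order would make $x(t)$ converge as $t\to t_0$, and the limit would lie in $\Phi(t_0)$.

By Cramer's rule, detached roots are therefore multiple roots of $\delta$. Roots in $(0,1)$ are multiple too, because $G(t)$ has no negative real eigenvalue and so $\delta\ge0$ on $[0,1]$. There are at most $\lfloor r/2\rfloor$ multiple roots, and each adds at most two to \eqref{count}. This gives the first bound.

In the skew-symmetric case, $\delta=(\pf G)^2$, the Pfaffian $\pf G$ has degree at most $r/2$, and $(\pf G)G^{-1}$ has polynomial entries. A simple root of $\pf G$ is thus not detached. Each root adds to \eqref{count} at most its multiplicity in $\pf G$, so $\chi(\Sol^w)\le1+r/2$.

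\smallskip\noindent\textsc{Case 2:} \textit{$\rank[M(t_*)\ q(t_*)]=r+1$ for some $t_*\in[0,1]$.} Some minor of order $r+1\le n$ of $[M(t)\ q(t)]$ is nonzero at $t_*$. It vanishes on $\dom\Phi$. Hence $\Sol^w$ is a union of at most $n\le2\lfloor n/2\rfloor+1$ convex sets.

In the skew-symmetric case $r$ is even, and the skew-symmetric matrix
$$
\Omega(t)=\begin{bmatrix}M(t)&q(t)\\-q(t)^T&0\end{bmatrix}
$$
has rank $r+2$ at $t_*$. If $x\in\Phi(t)$, then $\Omega(t)=[I\ \ {-x}]^TM(t)[I\ \ {-x}]$ has rank at most $r$. So the Pfaffian of some principal submatrix of order $r+2$ is a nonzero polynomial that vanishes on $\dom\Phi$. Its degree is at most $r/2+1\le\lfloor n/2\rfloor+1$. \qed
\end{proof}

The next lemma is stated for any $m$, since it is used again in Section~4.

\begin{lemma}\label{blocks}
Let $s=\lfloor n/2\rfloor$. Suppose that affine functions $\ell_1,\dots,\ell_s$ realize $N$ different sign vectors in $\{-,0,+\}^s$ on $\ri\Delta_m$. Then some unconstrained monotone AVVI with $m$ criteria and $n$ variables has at least $N$ components in both solution sets.
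\end{lemma}

\begin{proof}
Use variables $(y_j,z_j)\in\R^2$, $j=1,\dots,s$, and let the $j$-th block of $F_\xi$ be
$$
\begin{bmatrix}1&-\ell_j(\xi)\\ \ell_j(\xi)&0\end{bmatrix}
\begin{bmatrix}y_j\\z_j\end{bmatrix}+\begin{bmatrix}1\\0\end{bmatrix}.
$$
If $n$ is odd, add one more variable and a zero component of $F_\xi$. The matrices are positive semidefinite. When $\ell_j(\xi)\ne0$, the block vanishes only at $(0,1/\ell_j(\xi))$. When $\ell_j(\xi)=0$, it vanishes on the line $y_j=-1$. So every $\Phi(\xi)$ is nonempty, and $(y_j,z_j)$ always lies in
$$
\big(\{0\}\times(-\infty,0)\big)\cup\big(\{-1\}\times\R\big)\cup\big(\{0\}\times(0,\infty)\big).
$$
This set has three components, which correspond to the three signs of $\ell_j(\xi)$. Different sign vectors therefore give different components of either solution set. \qed
\end{proof}

\begin{theorem}\label{sharp}
For every $n\ge1$, each bound in Theorem~\ref{two} is attained by both solution sets of some problem in the corresponding class.
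\end{theorem}

\begin{proof}
Let $s=\lfloor n/2\rfloor$. The functions $\ell_j(t)=t-j/(s+1)$ realize $2s+1$ sign vectors on $(0,1)$, so Lemma~\ref{blocks} settles the monotone case. Now replace the diagonal entry $1$ of each block by $0$. The problem becomes skew-symmetric, and $\dom\Phi$ is $[0,1]$ with $s$ interior points removed. Lemma~\ref{domain} gives $s+1$ components. \qed
\end{proof}

\begin{remark}
The skew-symmetric example is essentially that of \cite[Theorem~3.2]{Hieu18}. Theorem~\ref{two} shows that it is optimal, so the bound $n+1$ of \cite[Theorem~3.1]{Hieu18} is never attained under the hypotheses made there. For even $n$, the number $n+1$ is instead the exact maximum over all unconstrained monotone bicriteria problems.
\end{remark}

\subsection{Constrained problems}

To make the estimate of Section~4 uniform in $p$, we need examples with many constraints. They come from polyhedra whose plane projections have many vertices, in the spirit of Murty \cite{Mur80} and Amenta and Ziegler \cite{AZ99}. The telescoping sum below is a variant of the tent-map expansion of the square function used by Yarotsky \cite{Yar17}.

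\begin{proposition}\label{constraints}
For integers $r\ge1$ and $N\ge2$, there is a bicriteria skew-symmetric AVVI with $2r+1$ variables and $r(N+3)$ constraints, both of whose solution sets have at least $N^r$ components.
\end{proposition}

\begin{proof}
Take coordinates $(u_c,g_c)$, $c=1,\dots,r$, on $\R^{2r}$. Put $\theta_c=u_{c+1}/N$ for $c<r$, and $\theta_r=1/2$. Let $Q$ be the polyhedron defined by $0\le u_c\le N$ and
$$
g_c-2iu_c+i^2\ge\begin{cases}\theta_c&\text{for even }i,\\1-\theta_c&\text{for odd }i,\end{cases}\qquad i=0,\dots,N,\quad c=1,\dots,r.
$$
Set $\sigma_c=\dist(u_c,2\mathbb Z)$ and $\delta_c=g_c-u_c^2-\theta_c(1-\theta_c)$. The nearest even and odd integers to $u_c$ in $[0,N]$ are at distances $\sigma_c$ and $1-\sigma_c$. So the displayed inequalities are equivalent to
$$
\delta_c\ge\max\{\theta_c^2-\sigma_c^2,\ (1-\theta_c)^2-(1-\sigma_c)^2\}.
$$
The right side is nonnegative, and it vanishes exactly when $\sigma_c=\theta_c$. For $\theta_c\in(0,1)$ this happens for $N$ values of $u_c$, all in $(0,N)$. Going down from $c=r$, we find that $E=\{v\in Q:\delta_1=\dots=\delta_r=0\}$ has $N^r$ points. Their coordinates $u_1$ are distinct, since $u_{c+1}=N\sigma_c$ on $E$.

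The quadratic terms in $\sum_cN^{2-2c}\delta_c$ telescope, so this sum equals $g-u_1^2$ for an affine function $g$. Put $h_t=g-2tu_1$. On $Q$ we have $h_t\ge(u_1-t)^2-t^2$, with equality precisely on $E$. Thus each $v\in E$ is the unique minimizer of $h_{t_v}$ on $Q$, where $t_v=u_1(v)$. As $Q$ is polyhedral, $v$ still minimizes $h_t$ for all $t$ near $t_v$.

Homogenize the $r(N+3)$ inequalities with a new variable $\tau$. They imply $\tau\ge0$ and define the closed cone $K\subset\R^{2r+1}$ generated by $Q\times\{1\}$. Identify $v$ with $(v,1)$, and extend $h_t$ to a linear form. Then
\begin{equation}\label{support}
h_t(y)-h_t(v)\tau(y)\ge0\quad\text{for all $y\in K$ and all $t$ near }t_v.
\end{equation}
For $t=N\xi_1\in[0,N]$, define a skew-symmetric problem on $K$ by
$$
\langle F_\xi(x),y\rangle=\tau(x)h_t(y)-h_t(x)\tau(y)+t\tau(y)-u_1(y).
$$

Let $t<t_v$ be close to $t_v$. By \eqref{support}, $\langle F_\xi(x),v\rangle\le t-t_v<0$ for all $x\in K$. Since $x+v\in K$, we get $\Phi(\xi)=\emptyset$.

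Now let $t=t_v$ and $x=\kappa v$ with $\kappa>0$ large. With $t'=t_v+1/(2\kappa)$,
$$
\langle F_\xi(x),y\rangle=\kappa\big(h_{t'}(y)-h_{t'}(v)\tau(y)\big).
$$
This is nonnegative on $K$ and zero at $y=x$, so $x\in\Phi(\xi)$. Hence the $N^r$ parameters $\xi_1=t_v/N\in(0,1)$ lie in different components of $\dom\Phi$, and Lemma~\ref{domain} applies. \qed
\end{proof}

\section{The maximal number of connected components}

Recall that $\chi(m,n,p)$ and $\chi^w(m,n,p)$ are the maxima of $\chi(\Sol)$ and $\chi(\Sol^w)$ over monotone AVVIs with $m$ criteria, $n$ variables and $p$ linear constraints. Redundant constraints are allowed.

Both maxima are nondecreasing in each argument (compare \cite[Propositions~4.1 and 4.2]{Hieu18}). Indeed, one can repeat a criterion, add a free variable with a zero component in every $F_i$, or add a redundant constraint. Lemma~\ref{shrink} gives $\chi(m,n,p)\le\chi^w(m,n,p)$.

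\begin{proposition}\label{variables}
For $m\ge2$, $n\ge1$ and $p\ge0$, one has $\chi(m,n,p)\ge T(\lfloor n/2\rfloor,m-1)$.
\end{proposition}

\begin{proof}
Take $\lfloor n/2\rfloor$ hyperplanes in general position in the affine hull of $\Delta_m$. After a homothety, every face of the arrangement meets $\ri\Delta_m$. Apply Lemma~\ref{blocks}. \qed
\end{proof}

This bound stops growing once $m>\lfloor n/2\rfloor$. For larger $m$ we make $\dom\Phi$ a level set of a quadratic function that has many local minima on the faces of the simplex.

\begin{theorem}\label{criteria}
For $m\ge n\ge3$, there is an unconstrained skew-symmetric AVVI with $m$ criteria and $n$ variables such that
$$
\min\{\chi(\Sol),\chi(\Sol^w)\}\ge\left\lfloor\frac{m-1}{n-1}\right\rfloor^{n-1}.
$$
\end{theorem}

\begin{proof}
Put $N=\lfloor(m-1)/(n-1)\rfloor$. If $N=1$, zero operators will do, so let $N\ge2$. Put $d=2\lfloor(n-1)/2\rfloor$. Then $n=d+1$ for odd $n$, and $n=d+2$ for even $n$.

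For $c=1,\dots,n-1$, let $W_c=\{\frac1{N+1},\dots,\frac N{N+1}\}$, with one exception: if $n$ is even, let $W_d=\{0,1,\dots,N\}$. We use one criterion for each pair $(c,t)$ with $t\in W_c$. There are at most $(n-1)N+1\le m$ such pairs. Since criteria can be repeated, we may assume that there are exactly $m$.

For $\xi\in\Delta_m$, put $w=(n-1)\xi$ and define the linear functions
$$
\mu_c=\sum_{t\in W_c}w_{c,t},\qquad\rho_c=\sum_{t\in W_c}t\,w_{c,t},\qquad\gamma_c=\sum_{t\in W_c}t^2w_{c,t}.
$$
If $n$ is odd, set
$$
P=\Delta_m,\qquad\psi=\sum_{c=1}^d(\gamma_c-\rho_c^2).
$$
If $n$ is even, put $\theta=\sum_{t\text{ odd}}w_{d,t}$ and set
$$
P=\{\xi\in\Delta_m:\theta=\rho_{d+1}\},\qquad\psi=\sum_{c=1}^d(\gamma_c-\rho_c^2)+\gamma_{d+1}-\theta.
$$
The convex set $P^\circ=P\cap\ri\Delta_m$ is nonempty: for even $n$, rescale the last group of any positive vector and normalize. Hence $P^\circ$ is dense in $P$. Finally, let $P_0=\{\xi\in P:\mu_1=\dots=\mu_d=1\}$.

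\smallskip\noindent\textsc{Claim 1.} \textit{On $P_0$, the function $\psi$ is nonnegative and has exactly $N^{n-1}$ zeros.}

\smallskip
Since $\sum_c\mu_c=n-1$, each of the $n-1$ groups $(w_{c,t})_t$ is a probability distribution when $\xi\in P_0$. Its variance $V_c=\gamma_c-\rho_c^2$ is nonnegative and vanishes only for a point mass. For odd $n$ we have $\psi=\sum_cV_c$, and the claim follows.

For even $n$, the equation $\theta=\rho_{d+1}$ gives
$$
\psi=\sum_{c\ne d}V_c+\big(V_d-\theta(1-\theta)\big).
$$
Moreover,
$$
V_d=\sum_{t<t'}(t'-t)^2w_{d,t}w_{d,t'}\ \ge\sum_{t<t',\ t'-t\text{ odd}}w_{d,t}w_{d,t'}=\theta(1-\theta).
$$
Equality holds exactly when the support of group $d$ lies in two consecutive integers. So $\psi\ge0$. At a zero, the $n-2$ groups with $c\ne d$ are point masses, which leaves $N^{n-2}$ choices. The last of them fixes $\theta\in(0,1)$. Group $d$ is then determined by one of the $N$ pairs of consecutive integers. All these choices give distinct zeros, which proves the claim.

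\smallskip\noindent\textsc{Claim 2.} \textit{Let $\varphi_L=\psi+L^2\sum_{c=1}^d(\mu_c-1)^2$. For some $L,\varepsilon>0$, at least $N^{n-1}$ components of $\mathcal D=\{\xi\in P:\varphi_L(\xi)=\varepsilon\}$ meet $\ri\Delta_m$.}

\smallskip
Choose disjoint closed balls $U_\zeta$ centred at the zeros $\zeta$ from Claim~1, and put $X=P\cap\bigcup_\zeta\partial U_\zeta$. The compact sets $\{\xi\in X:\varphi_L(\xi)\le0\}$ decrease as $L$ grows. A point in all of them would lie in $P_0$ and satisfy $\psi\le0$, so it would be one of the centres. This is impossible. Hence there are $L,\varepsilon>0$ with $\varphi_L>\varepsilon$ on $X$.

Since $\varphi_L(\zeta)=0$, the interior of $U_\zeta$ contains a point of $P^\circ$ where $\varphi_L<\varepsilon$. Join it by a segment to a point of $P^\circ$ in another ball. Before reaching $\partial U_\zeta$, the segment passes through a point of $\mathcal D\cap P^\circ$. As $\mathcal D$ misses all the spheres $\partial U_\zeta$, the points found in different balls lie in different components of $\mathcal D$.

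\smallskip\noindent\textsc{Claim 3.} \textit{One has $\mathcal D=\dom\Phi$ for an unconstrained skew-symmetric AVVI in $n$ variables.}

\smallskip
Define affine maps $u,v:\Delta_m\to\R^d$ by $u_c=L(\mu_c-1)+\rho_c$ and $v_c=L(\mu_c-1)-\rho_c$. Then $\varphi_L-\varepsilon=\ell+\langle u,v\rangle$ for an affine function $\ell$. Since $d$ is even, there is a $d\times d$ matrix $J$ with $J^T=-J$ and $J^2=-I$. For $(y,\tau)\in\R^d\times\R$, put
$$
F_\xi(y,\tau)=\begin{bmatrix}J&u(\xi)\\-u(\xi)^T&0\end{bmatrix}
\begin{bmatrix}y\\ \tau\end{bmatrix}+\begin{bmatrix}Jv(\xi)\\ \ell(\xi)\end{bmatrix}.
$$
The first block vanishes exactly when $y=\tau Ju-v$. Since $\langle u,Ju\rangle=0$, the last entry then equals $\ell+\langle u,v\rangle$, whatever $\tau$ is. Thus $F_\xi$ has a zero if and only if $\varphi_L(\xi)=\varepsilon$. This proves the claim for odd $n$. For even $n$, add one more variable and let the new component of $F_\xi$ be $\theta(\xi)-\rho_{d+1}(\xi)$. This adds a zero row and a zero column to $M_\xi$ and imposes the condition $\xi\in P$.

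\smallskip
The theorem follows from Claims~2 and 3 and Lemma~\ref{domain}. \qed
\end{proof}

The upper bound does not require monotonicity.

\begin{theorem}\label{upper}
Let $k=\min\{m,n\}$. For every AVVI with $m$ criteria, $n$ variables and $p$ constraints,
$$
\max\{\chi(\Sol),\chi(\Sol^w)\}\le20^k\binom{m+n-1}{n}T(p,n).
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{shrink} it is enough to bound $\chi(\Sol^w)$.

\smallskip\noindent\textsc{Claim 1.} \textit{$\chi(\Sol^w)\le5^m\binom{m+n-1}{n}T(p,n)$.}

\smallskip
Let $\Sigma$ be the closed semi-algebraic set of all $(\xi,x,\lambda)$ with $\xi\in\Delta_m$ that satisfy \eqref{kkt}. It projects onto $\Sol^w$, so we count its components. In a component $E$ of $\Sigma$, choose a point at which $(\xi,\lambda,Ax-b)$ has the fewest nonzero entries. At this point, let $I$ and $\beta$ be the supports of $\xi$ and $\lambda$, and let $\alpha\supset\beta$ be the set of active constraints.

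The rows $a_j$, $j\in\beta$, are linearly independent. Otherwise we could move $\lambda$ along a linear dependence, staying in $E$, until one more entry vanished. Extend $\beta$ to a set $\alpha'\subset\alpha$ indexing a basis of the span of $\{a_j:j\in\alpha\}$. Let $Z$ be the algebraic set defined by
\begin{gather*}
F_\xi(x)=A^T\lambda,\qquad\textstyle\sum_i\xi_i=1,\qquad\xi_i=0\quad(i\notin I),\\
\lambda_j=0\quad(j\notin\beta),\qquad a_jx=b_j\quad(j\in\alpha').
\end{gather*}
It contains the chosen point, and $a_jx=b_j$ holds on $Z$ for every $j\in\alpha$.

Let $Z^+$ be the open subset of $Z$ where $\xi_i>0$ for $i\in I$, $\lambda_j>0$ for $j\in\beta$, and $a_jx>b_j$ for $j\notin\alpha$. Then $Z^+\subset\Sigma$, and minimality gives $E\cap Z=E\cap Z^+$. Since $E$ is closed, and is open in $\Sigma$, the set $E\cap Z$ is both closed and open in $Z$. So $E$ contains a component of $Z$. Consequently, $\chi(\Sigma)$ is at most the sum of $\chi(Z)$ over all triples $(I,\beta,\alpha')$ that occur.

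On $Z$, the vector $\lambda$ is a linear function of $F_\xi(x)$. Eliminating it leaves the condition that $F_\xi(x)$ lies in the span of $\{a_j^T:j\in\beta\}$. Hence $Z$ is homeomorphic to a set as in Lemma~\ref{bezout}, with $l=|I|-1$. There are at most $T(p,n)$ pairs $\beta\subset\alpha'$ with $|\alpha'|\le n$. Therefore
$$
\chi(\Sigma)\le T(p,n)\sum_{i=1}^m\binom mi4^{i-1}\binom{n+i-1}{n}\le5^m\binom{m+n-1}{n}T(p,n).
$$

This proves the theorem for $m\le n$. From now on let $m>n$. We may assume that $\Sol^w\ne K$.

\smallskip\noindent\textsc{Claim 2.} \textit{Each component $C$ of $\Sol^w$ meets $\Phi(\xi)$ for some $\xi$ with at most $n$ nonzero coordinates.}

\smallskip
The set $C$ is closed and $K$ is connected, so some $x\in C$ is a limit of points of $K\setminus C$. The other components are closed and finite in number, so $x$ is a limit of points of $K\setminus\Sol^w$. Choose $(\xi,\lambda)$ with the fewest nonzero entries such that $(\xi,x,\lambda)\in\Sigma$. As before, the vectors $(F_i(x),1)$ with $\xi_i>0$ and $(-a_j^T,0)$ with $\lambda_j>0$ are linearly independent in $\R^{n+1}$.

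Suppose that $\xi$ has more than $n$ positive coordinates. Then it has exactly $n+1$, and $\lambda=0$. The square system $\sum_i\xi'_i(F_i(x'),1)=(0,1)$, taken over these indices, has a positive solution for every $x'$ near $x$. All points of $K$ near $x$ would then belong to $\Sol^w$, a contradiction.

\smallskip
By Claim~2, each component of $\Sol^w$ contains a component of the weak Pareto solution set of a subproblem with $n$ criteria. Applying Claim~1 to these subproblems, we obtain
$$
\chi(\Sol^w)\le\binom mn5^n\binom{2n-1}{n}T(p,n)\le20^n\binom{m+n-1}{n}T(p,n).
$$
This completes the proof. \qed
\end{proof}

We now combine the preceding results into the main theorem.

\begin{theorem}\label{main}
Let $m\ge2$, $n\ge3$ and $p\ge0$. Put
$$
k=\min\{m,n\},\qquad B=\binom{m+n-2}{n-1},\qquad H=B\Big(1+\frac pn\Big)^n.
$$
Then
\begin{equation}\label{fine}
9^{-k}B\le\chi(m,n,p)\le\chi^w(m,n,p)\le20^k\,\frac{m+n-1}{n}\,B\,T(p,n)
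\end{equation}
and
\begin{equation}\label{uniform}
H^{1/22}\le\chi(m,n,p)\le\chi^w(m,n,p)\le H^{11}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\chi=\chi(m,n,p)$, $s=\lfloor n/2\rfloor$ and $d=m-1$. The last inequality in \eqref{fine} is Theorem~\ref{upper}. For the first one we use $\binom ab\le(ea/b)^b$.

If $m\ge n$, put $N=\lfloor d/(n-1)\rfloor$. Then $(m+n-2)/(n-1)\le3N$, and Theorem~\ref{criteria} gives $B\le(3eN)^{n-1}\le9^k\chi$. If $m<n$, note that $B\le\binom{d+2s}{d}$. When $d\le s$, Proposition~\ref{variables} and \eqref{T2} give $B\le e^d(1+2s/d)^d\le9^k\chi$. When $d>s$, simply $B\le8^d\le9^k\chi$. This proves \eqref{fine}.

Next, $B\ge\binom{2k-2}{k-1}\ge2^{k-1}$ and $k\ge2$, so $20^k\le400^{k-1}\le B^9$. Also $(m+n-1)/n\le m+n-2\le B$. By \eqref{T1} and Bernoulli's inequality, $T(p,n)\le(1+p/n)^{6n}$. The upper bound in \eqref{uniform} now follows from \eqref{fine}.

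Proposition~\ref{variables} and \eqref{T1} yield $\chi\ge3^{\min\{s,d\}}\ge\max\{3,3^{k/3}\}$. Hence $B\le9^k\chi\le\chi^7$. It remains to show that
\begin{equation}\label{ppart}
(1+p/n)^n\le\chi^{15}.
\end{equation}
For $p\le4$ the left side is at most $e^4<\chi^4$. For $p\ge5$, put
$$
r=\min\{\lfloor(n-1)/2\rfloor,\lfloor p/5\rfloor\},\qquad N=\lfloor p/r\rfloor-3\ge2.
$$
Proposition~\ref{constraints} gives $\chi\ge N^r$. If $r=\lfloor p/5\rfloor$, then $p\le10r$, and the left side of \eqref{ppart} is at most $e^{10r}\le2^{15r}\le\chi^{15}$. Otherwise $n\le4r$ and $1+p/n\le N+5\le N^3$, so it is at most $N^{12r}\le\chi^{12}$. \qed
\end{proof}

\begin{remark}
For fixed $m\ge2$ and $p$, estimate \eqref{fine} shows that both maxima have the exact order $n^{m-1}$. For fixed $n\ge3$ and $p$, they lie between constant multiples of $m^{n-1}$ and $m^n$. The right side of \eqref{fine} is at most $(2\sqrt{20})^{m+n}3^p$, so it is always smaller than the earlier bound $2\cdot3^{2m+2n+3p+1}$. We have not tried to optimize the numerical constants.
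\end{remark}

The hypothesis $n\ge3$ in Theorem~\ref{main} cannot be dropped.

\begin{proposition}\label{plane}
If $n\le2$, then $\chi^w(m,n,p)\le20$ for all $m$ and $p$.
\end{proposition}

\begin{proof}
If $K$ lies in a line, the problem reduces to one with $n=1$ and nondecreasing $F_i$. A point $x\in K$ then fails to be a weak Pareto solution in two cases: all $F_i(x)>0$ and $x$ is not the least point of $K$, or all $F_i(x)<0$ and $x$ is not the greatest point. The first set is closed upwards in $K$ and the second downwards, so $\Sol^w$ is an interval. We may thus assume that $n=2$ and that $K$ has interior points. The $M_i$ are then positive semidefinite.

\smallskip\noindent\textsc{Case 1:} \textit{no $v\ne0$ satisfies $\langle M_iv,v\rangle=0$ for all $i$.} For $\xi\in\ri\Delta_m$ the operator $F_\xi$ is strongly monotone. So $\Phi$ is single-valued and continuous there, and $\Sol$ is connected. We now use the standard Tikhonov regularization argument \cite{FaPa03}. Let $x^0\in\Phi(\xi)$ with $\xi\in\Delta_m$, fix $\eta\in\ri\Delta_m$, and let $x_\varepsilon\in\Phi((1-\varepsilon)\xi+\varepsilon\eta)$ for $0<\varepsilon<1$. Monotonicity gives $\langle F_\xi(x_\varepsilon),x^0-x_\varepsilon\rangle\le0$, and therefore $\langle F_\eta(x_\varepsilon),x^0-x_\varepsilon\rangle\ge0$. As $F_\eta$ is strongly monotone, the points $x_\varepsilon$ are bounded. Their cluster points as $\varepsilon\to0$ lie in $\Phi(\xi)$. Every nonempty value of $\Phi$ thus meets the closure of $\Sol$, and $\Sol^w$ is connected.

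\smallskip\noindent\textsc{Case 2:} \textit{such a vector $v$ exists.} After a rotation we may take $v=(0,1)$. Then
$$
F_\xi(x)=(sx_1-ax_2+c,\ ax_1+d),
$$
where $(s,a,c,d)$ ranges over a polytope $P\subset\{s\ge0\}$. Let $Z_+$, $Z_0$, $Z_-$ be the sets of zeros in $\R^2$ of the operators with $a>0$, $a=0$, $a<0$, and let $Z$ be their union. We have $Z\cap K\subset\Sol^w\subset(Z\cap K)\cup\partial K$.

The set $Z_0$ is convex. Indeed, if it is nonempty, it is described by $\min(sx_1+c)\le0\le\max(sx_1+c)$, where the extrema are taken over $P\cap\{a=d=0\}$ and are nondecreasing in $x_1$.

Next, $Z_+=\{(-d,c-sd):(s,c,d)\in G\}$, where the polyhedron $G$ is the section $a=1$ of the cone generated by $P$. So the vertical sections of $Z_+$ are convex. Fix $R>0$. If $G\cap\{|d|\le R\}$ is nonempty, write it as $G'+C$, with a polytope $G'$ and a cone $C\subset\{s\ge0,\ d=0\}$. Let $X$ be the interval of values of $-d$ on $G'$. The section of $Z_+$ over $x_1\in X$ is the sum of a nonempty, uniformly bounded set and the cone $\{sx_1+c:(s,c,0)\in C\}$. Hence, for large $R'$ and $|x_1|\le R$, the point $(x_1,\pm R')$ lies in $Z_+$ exactly when $x_1\in X$ and $\pm(sx_1+c)>0$ for some $(s,c,0)\in C$. Since $s\ge0$, this condition defines an interval. Thus $Z_+$ meets each side of the rectangle $[-R,R]\times[-R',R']$ in a convex set. By the reflection $x_2\mapsto-x_2$, so does $Z_-$.

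Choose $R$ and then $R'$ so large that the interior of the rectangle meets every component of $\Sol^w$, and so that no side overlaps an edge of $K$. Each side meets $\Sol^w$ in a union of at most three intervals and two points of $\partial K$. If $\Sol^w$ is disconnected, then by Theorem~\ref{known}(c) each of its components meets a side. So there are at most $20$ components. \qed
\end{proof}

Theorem~\ref{main} and Proposition~\ref{plane} answer Questions~4.1 and 4.2 of \cite{Hieu18}.

\begin{corollary}
For fixed $n$ and $p$, the numbers $\chi(m,n,p)$ and $\chi^w(m,n,p)$ are bounded in $m$ if and only if $n\le2$. For fixed $m\ge2$ and $n$, they are bounded in $p$ if and only if $n\le2$.
\end{corollary}

Two problems are left open by our estimates.

\begin{question}
For fixed $n\ge3$ and $p$, is $\chi^w(m,n,p)=O(m^{n-1})$?
\end{question}

\begin{question}
Theorems~\ref{two} and \ref{sharp} give $\chi(2,n,0)=\chi^w(2,n,0)$. Does the equality $\chi(m,n,p)=\chi^w(m,n,p)$ hold for all $m$, $n$ and $p$?
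\end{question}

\end{document}
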